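# Gap-Free Convergence and Worst-Case Accuracy of Iterated Pivoted Quaternion UTV Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quaternion URV (QURV) decomposition, like Stewart's pivoted QLP decomposition, replaces the singular value decomposition (SVD) by two sweeps of column-pivoted QR. This paper analyzes any number $t$ of sweeps, with pivoting in every sweep and no assumption on the matrix. First, the iteration is shown to reveal all singular values at a sharp rate that is independent of spectral gaps and of the condition number. Next, for matrices of size at most $n$, $O(\log^2 n+\varepsilon^{-2}\log n)$ sweeps bring every rank-$\lceil(1+\varepsilon)K\rceil$ truncation within a factor $1+\varepsilon$ of the best rank-$K$ Frobenius error, and the power $\varepsilon^{-2}$ is optimal. Without extra rank, the worst-case loss is $\exp(\Theta(K/t^2))$ for every $t$, as $K\to\infty$ with $n$ polynomial in $K$. With $p$ extra rows, the exponent becomes $K/(t(t+p))$ up to logarithmic factors, whenever $p\ge\min(t,\sqrt K)$ or $t\le K^{1/4}$. The upper bounds also hold for real and complex matrices and for quaternion tensors.

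## 1. Introduction

Color images and videos can be stored as quaternion matrices and tensors, whose best low-rank approximations come from the quaternion SVD [16, 17]. Yang, Miao, Jiang, Zhang and Kou [1] proposed the cheaper QURV decomposition. It applies QR with column pivoting (QRCP) to the conjugate transpose of the data, and then to the conjugate transpose of the triangular factor. Over the reals this is Stewart's pivoted QLP decomposition [2]. Experiments in both papers suggest that it can stand in for the SVD. The error theorems in [1], however, concern randomized variants. We ask what the deterministic method guarantees, and what each further sweep gains.

A single QRCP is well studied. It can lose a factor of about $2^K$ at rank $K$ [9, 10], and determinant estimates give convergence rates when the singular values decay [12, 13]. Additional column exchanges give polynomial guarantees [10, 11], but they change the algorithm.

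For repeated sweeps, Mathias and Stewart [4] and Chandrasekaran and Ipsen [5] analyzed unpivoted iterations. Huckaby and Chan [3] allowed pivoting in the first sweep. Their rates depend on singular value gaps. Pivoted sweeps are also used to precondition Jacobi methods [6, 7]. When every sweep pivots, the leading subspaces can change at each step, so the usual subspace iteration argument does not apply. We know of no earlier convergence rate for this iteration that is uniform over all matrices.

Let $e_K(t)$ be the Frobenius error of the rank-$K$ truncation after $t$ sweeps, and let $\tau_K$ be the optimal rank-$K$ error. The contributions are the following.

- **Uniform convergence.** For a matrix of rank $r$, the logarithmic defect in Hadamard's inequality decays as $O(r/t)$ after a few sweeps. This rate is attained (Theorems 4.2 and 5.3).

- **Near-optimal truncation.** After $O(\log^2n+\varepsilon^{-2}\log n)$ sweeps, $e_{\lceil(1+\varepsilon)K\rceil}(t)^2\le(1+\varepsilon)\tau_K^2$ for all $K$ simultaneously. Order $\varepsilon^{-2}$ sweeps are necessary (Theorems 4.4 and 5.3).

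- **The trade-off between sweeps and rank.** Let $K\ge1$, $0\le p\le K$ and $n\ge\max(8,K+4p+1)$. Let $\rho$ be the supremum of $e_{K+p}(t)/\tau_K$ over quaternion matrices of size at most $n$. Then
$$
\frac{cK}{t(t+p)}-2\ \le\ \log\rho\ \le\ C\min\left\{\frac K{t^2}+\sqrt K\log^3n,\ \ 1+\frac{K\log^3n}{t(p+1)}\right\} \tag{1.1}
$$
with absolute constants $c,C>0$ (Corollary 4.5 and Theorems 4.7 and 5.2).

Section 2 fixes notation, and Section 3 states the algorithm. Section 4 proves the upper bounds. Section 5 gives the extremal examples, and Section 6 concludes. Three propositions are proved in the Appendix.

## 2. Notations and preliminaries

### 2.1. Notations

Throughout, $A\in\mathbb H^{M\times N}$ has rank $r\ge1$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Set
$$
\lambda_i=\sigma_i^2,\qquad \tau_K^2=\sum_{i>K}\lambda_i,\qquad n\ge\max(M,N,8),\qquad \ell=\log n.
$$
The symbol $(\cdot)^H$ denotes the conjugate transpose, and $\preceq$ is the positive semidefinite order. The letters $C,c$ denote positive absolute constants. Arithmetic is exact, and pivoting ties may be broken arbitrarily.

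The function $\psi(z)=z-1-\log z$ satisfies
$$
\psi(1\pm\varepsilon)\ge\frac{\varepsilon^2}4,\qquad \psi(z)\ge \frac z2-1,\qquad \psi(e^{-z})\ge\frac{z^2}{2+z} \tag{2.1}
$$
for $0<\varepsilon<1$ and $z>0$.

### 2.2. Preliminary of pivoted QR

QRCP [8] selects at each step a column of largest residual norm. For a matrix $X$ of rank $r$ it gives $X\Pi=QR$. Here $\Pi$ is a permutation, $Q$ has $r$ orthonormal columns, and $R$ is upper trapezoidal with positive real diagonal. Write
$$
d_i=r_{ii},\qquad x_i=d_i^2,\qquad h_i=\sum_j|r_{ij}|^2.
$$
The pivoting rule says that
$$
\sum_{m\ge i}|r_{mj}|^2\le x_i\qquad(j\ge i). \tag{2.2}
$$
Suppose that $R$ has at most $n$ columns and squared singular values $\lambda_i$. Then (2.2) gives
$$
x_1\ge\dots\ge x_r,\qquad x_i\le h_i\le nx_i,\qquad \lambda_i\le\sum_{j\ge i}h_j\le nx_i. \tag{2.3}
$$

We use the classical inequalities of Weyl and Schur [18, Chapter II] in the following form.

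- **(W)** For every $k$, $\prod_{i\le k}x_i\le\prod_{i\le k}\lambda_i$, with equality at $k=r$ if $R$ is square. Hence $\sum\varphi(x_i)\le\sum\varphi(\lambda_i)$ whenever $\varphi\circ\exp$ is increasing and convex.
- **(S)** For concave $\varphi$, $\sum\varphi(h_i)\ge\sum\varphi(\lambda_i)$.

Both hold over $\mathbb H$. Indeed, replacing each entry by its $2\times2$ complex representation preserves triangularity and duplicates each $x_i$, $h_i$ and $\lambda_i$ [16].

## 3. Iterated quaternion UTV decompositions

### 3.1. Quaternion matrices

> **Algorithm 3.1** (Iterated pivoted quaternion UTV decomposition)
>
> **Input:** $A\in\mathbb H^{M\times N}$ and $t\ge1$.
>
> 1. Set $R_0=A$.
> 2. For $s=1,\dots,t$, compute the QRCP $R_{s-1}^H\Pi_s=Q_sR_s$.
> 3. Accumulate the identities $R_{s-1}=\Pi_sR_s^HQ_s^H$.
>
> **Output:** $U,V$ with orthonormal columns such that $A=UR_tV^H$ for even $t$, and $A=UR_t^HV^H$ for odd $t$.

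The cost is $O(MNr+tr^3)$. Every $R_s$ has the singular values of $A$. For $s\ge2$ it is an invertible $r\times r$ matrix, and its column norms are a permutation of the row norms of $R_{s-1}$. A superscript $(s)$ marks quantities belonging to $R_s$.

The rank-$K$ truncation keeps the first $K$ rows of $R_t$, so its Frobenius error satisfies
$$
e_K(t)^2=\sum_{i>K}h_i^{(t)}.
$$
For $t=2$, this is exactly the truncated QURV of [1].

### 3.2. Quaternion tensors

For $\mathcal A\in\mathbb H^{I_1\times I_2\times\cdots\times I_d}$, transform along modes $3,\dots,d$, run Algorithm 3.1 on each frontal slice, and transform back. For $t=2$ this is the QTURV decomposition of [1]. We assume that the transform preserves the Frobenius norm. A tensor has TQt-rank at most $K$ exactly when every transformed slice has rank at most $K$ [17].

## 4. Theoretical Analysis

Define
$$
F_s(y)=\sum_i\min(h_i^{(s)},y),\qquad F(y)=\sum_i\min(\lambda_i,y).
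$$
By (S), $F_s\ge F$. Let $T_K(s)$ be the sum of all but the $K$ largest numbers $h_i^{(s)}$. The analysis rests on inequalities that are unaffected by the permutations.

**Lemma 4.1.** Let $s\ge2$, and write $x_i=x_i^{(s)}$ and $h_i=h_i^{(s)}$. For every differentiable concave $\varphi$ on $(0,\infty)$,
$$
\sum_i\varphi(h_i^{(s-1)})\ge\sum_i\big[\varphi(x_i)+\varphi'(x_i)(h_i-x_i)\big]. \tag{4.1}
$$
For $K<r$ and $y=x_{K+1}$,
$$
Ky+e_K(s)^2\le F_{s-1}(y),\qquad e_K(s)^2\le T_K(s-1)\le e_K(s-1)^2. \tag{4.2}
$$

*Proof.* Fix a column $j$ of $R_s$ and put $c_i=\sum_{m=i}^j|r_{mj}|^2$. Then $c_j=x_j$, and $c_1$ is the squared column norm. Since $c_i\le x_i$,
$$
\varphi(c_i)-\varphi(c_{i+1})\ge\varphi'(c_i)|r_{ij}|^2\ge\varphi'(x_i)|r_{ij}|^2\qquad(i<j).
$$
Summing over $i$ and $j$ gives (4.1).

Each of the first $K$ columns has squared norm at least $y$. Every other column contributes to $e_K(s)^2$ at most the minimum of $y$ and its squared norm. This proves the first part of (4.2). The rest follows from $F_{s-1}(y)\le Ky+T_K(s-1)$ and the definition of $T_K$. ∎

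In particular, a sweep never increases the truncation error at any rank.

### 4.1. Convergence to the singular values

For $t\ge2$, consider the Hadamard defect
$$
E_t=\sum_i\log h_i^{(t)}-\sum_i\log\lambda_i=\sum_i\log\frac{h_i^{(t)}}{x_i^{(t)}}.
$$
It vanishes exactly when $R_t$ is diagonal. Related potentials of the scaled Gram matrix are used for randomly pivoted factorizations in [14].

Let $t_0$ be $2$ plus the number of iterations of $a\mapsto\log(1+a)$ needed to bring $\log n$ into $[0,1]$. For example, $t_0\le5$ when $n\le10^{40}$.

**Theorem 4.2.** For $t\ge t_0$,
$$
E_t\le\frac{3r}{t-t_0+3}.
$$
If $0<\varepsilon<1$ and $t\ge t_0+12r/\varepsilon^2$, then the decreasingly sorted squared row norms $h_{[i]}$ of $R_t$ satisfy
$$
(1-\varepsilon)h_{[i]}\le\sigma_i^2\le(1+\varepsilon)h_{[i]}\qquad(1\le i\le r).
$$

*Proof.* Apply (4.1) with $\varphi=\log$, and then Jensen's inequality. For $t\ge3$,
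$$
E_{t-1}\ge\sum_i\Big(\frac{h_i^{(t)}}{x_i^{(t)}}-1\Big)\ge r\big(e^{E_t/r}-1\big).
$$
Thus $a_t=E_t/r$ satisfies $a_t\le\log(1+a_{t-1})$. By (2.3), $a_2\le\log n$, so $a_{t_0}\le1$. On $[0,1]$ we have $\log(1+a)\le a/(1+a/3)$. Hence, unless $a_t$ vanishes, $1/a_t$ grows by at least $1/3$ in each later sweep. This proves the first assertion.

Write $R_t=DY$, where $D$ is positive diagonal and $Y$ has unit rows. The eigenvalues $\nu_i$ of $YY^H$ have sum $r$ and product $e^{-E_t}$, so $\sum\psi(\nu_i)=E_t$. If $E_t\le\varepsilon^2/4$, then (2.1) places every $\nu_i$ in $[1-\varepsilon,1+\varepsilon]$. The minimax principle finishes the proof. ∎

### 4.2. Truncation with extra rank

Low-rank approximation needs far fewer sweeps. The next proposition localizes the preceding argument to a single scale $y$.

**Proposition 4.3.** If $t\ge80\ell^2$, then for every $y>0$,
$$
\int_y^\infty\frac{F_{t-1}(w)-F(w)}{w^2}\,dw\le\frac{80\ell}{t}\cdot\frac{F(y)}y.
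$$

See Appendix A for the proof.

To convert this into a pointwise bound, put $\zeta=F_s(y)/F(y)$. For $w\ge y$ we have $F_s(w)\ge\zeta F(y)$ and $F(w)\le wF(y)/y$. Integration over $[y,\zeta y]$ gives
$$
\int_y^\infty\frac{F_s(w)-F(w)}{w^2}\,dw\ge\frac{F(y)}y\,\psi\!\left(\frac{F_s(y)}{F(y)}\right). \tag{4.3}
$$

**Theorem 4.4.** Let $t\ge80\ell^2$.

(i) If $0<\varepsilon<1$ and $t\ge320\ell/\varepsilon^2$, then for every $K$,
$$
e_{\lceil(1+\varepsilon)K\rceil}(t)^2\le(1+\varepsilon)\tau_K^2.
$$

(ii) For all $0\le p\le K$,
$$
e_{K+p}(t)^2\le e^{\eta+\sqrt{2\eta}}\,\tau_K^2,\qquad \eta=\frac{80\ell(K+1)}{t(p+1)}.
$$

*Proof.* (i) Proposition 4.3, (4.3) and (2.1) give $F_{t-1}\le(1+\varepsilon)F$. Let $m=\lceil(1+\varepsilon)K\rceil$. We may assume $m<r$. With $y=x_{m+1}^{(t)}$, (4.2) yields
$$
my+e_m(t)^2\le(1+\varepsilon)F(y)\le(1+\varepsilon)(Ky+\tau_K^2).
$$
Since $m\ge(1+\varepsilon)K$, the claim follows.

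(ii) By (4.2), it suffices to bound $T=T_{K+p}(t-1)$. We may assume $\tau_K>0$ and $\zeta=T/\tau_K^2>1$. Let $y_*$ be the $(K+p+1)$st largest $h_i^{(t-1)}$, and put
$$
a=T/y_*\ge1,\qquad y=y_*/\zeta.
$$
Then $\tau_K^2=ay$. For $w\le y_*$,
$$
F_{t-1}(w)\ge(K+p+a)w,\qquad F(w)\le Kw+ay.
$$
Integrating over $[y,y_*]$ in Proposition 4.3 gives
$$
(p+a)\,\psi(1/\zeta)\le(p+a)\log\zeta-a(1-1/\zeta)\le\frac{80\ell}t(K+a).
$$
Since $(K+a)/(p+a)\le(K+1)/(p+1)$, we get $\psi(1/\zeta)\le\eta$. By (2.1), $\log\zeta\le\eta+\sqrt{2\eta}$. ∎

**Corollary 4.5.** For every $t\ge1$ and $0\le p\le K$,
$$
e_{K+p}(t)\le\exp\left(1+\frac{80\ell^3(K+1)}{t(p+1)}\right)\tau_K.
$$

*Proof.* For $t\ge80\ell^2$, use Theorem 4.4(ii) and $\sqrt{2\eta}\le\eta+1/2$.

For smaller $t$ we use a determinant estimate, as in [12, 13]. Assume $K+p<r$. By (W) and (2.3),
$$
d_{K+p+1}^{\,p+1}\le\sigma_{K+1}^{\,p+1}\prod_{i\le K}\frac{\sigma_i}{d_i}\le\sigma_{K+1}^{\,p+1}n^{K/2}.
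$$
Hence $e_{K+p}(t)\le\sqrt n\,d_{K+p+1}\le n^{(K+1)/(p+1)}\tau_K$. This suffices because $t<80\ell^2$. ∎

### 4.3. Truncation without extra rank

For $p=0$, the bounds above have exponent of order $K/t$, as one would expect from subspace iteration. The true exponent is smaller. The reason is that a pivoted triangular factor can conceal a small singular value only when its own diagonal decays.

**Proposition 4.6.** If $R$ is invertible, upper triangular and satisfies (2.2), then for $i\le j$,
$$
|(R^{-1})_{ij}|\,d_j\le\min\left\{2^{j-i},\ \exp\sqrt{2(j-i)\log(d_i/d_j)}\right\}.
$$

See Appendix B for the proof.

**Theorem 4.7.** For all $K,t\ge1$,
$$
e_K(t)\le\exp\left(\frac{CK}{t^2}+C\sqrt K\,\ell^3\right)\tau_K.
$$

*Proof.* Assume $K<r$, and put $\sigma=\sigma_{K+1}$. By (4.2) we may assume $t\le\lceil\sqrt K\rceil$. Proposition 4.6, applied to the leading block of $R_1$ of order $K+1$, gives $d^{(1)}_{K+1}\le(K+1)2^K\sigma$. Together with (2.3) and (4.2), this settles $t\le3$.

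Let $t\ge4$ and $u=\lfloor t/2\rfloor$. Relabel sweep $t-u+\nu$ as $\nu$, for $0\le\nu\le u$. Call $\log(d_i/\sigma)$ the *level* of index $i$ in a given sweep.

*Step 1: a chain of indices.* Choose SVDs $R=U\Sigma V^H$ in these sweeps so that each $V$ is the preceding $U$ with its rows permuted by the pivoting. Let $\alpha_j$ be the norm of row $j$ of $U(:,K+1:r)$. In the last sweep, $\sum_{j\le K+1}(1-\alpha_j^2)\le K$. So some $b_u\le K+1$ has $\alpha_{b_u}^2\ge1/n$.

The identity $U=R^{-H}V\Sigma$ gives
$$
\alpha_j\le\sigma\sum_{i\le j}|(R^{-1})_{ij}|\,\|V(i,K+1:r)\|.
$$
Given $b_\nu$, let $a_\nu\le b_\nu$ index a largest term of this sum for $j=b_\nu$. Let $b_{\nu-1}$ be the row of the preceding factor that became column $a_\nu$. In sweep $\nu$, define
$$
z_\nu=\log\alpha_{b_\nu},\quad g_\nu=\log\frac{d_{b_\nu}}\sigma,\quad \Delta_\nu=\log\frac{d_{a_\nu}}{d_{b_\nu}},\quad G_\nu=\log\big(|(R^{-1})_{a_\nu b_\nu}|\,d_{b_\nu}\big).
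$$
Then $z_\nu\le0$, $z_u\ge-\ell/2$, and
$$
z_\nu-z_{\nu-1}\le\ell-g_\nu+G_\nu. \tag{4.4}
$$
The entry $d_{a_\nu}$ is at most the norm of row $b_{\nu-1}$ in the preceding factor. Thus (2.3) gives
$$
g_\nu+\Delta_\nu\le g_{\nu-1}+\ell. \tag{4.5}
$$
Since $e_K(t)\le\sqrt n\,e^{g_u}\sigma$, it remains to bound $g_u$.

Multiply (4.4) by $2\nu-1$ and sum. By summation by parts, the left side is at least $-u\ell$. Also, by (4.5),
$$
\sum_{\nu=1}^u(2\nu-1)g_\nu=u^2g_u+\sum_{\nu=2}^u(\nu-1)^2(g_{\nu-1}-g_\nu)\ge u^2g_u+\sum_{\nu=2}^u(\nu-1)^2\Delta_\nu-u^3\ell.
$$
Therefore
$$
u^2g_u\le\sum_{\nu=1}^u\big[(2\nu-1)G_\nu-(\nu-1)^2\Delta_\nu\big]+3u^3\ell. \tag{4.6}
$$

*Step 2: levels nearly determine positions.* Put $L=81\ell^3$. If some $g_\nu\le L$ with $\nu\ge1$, then $g_u\le L+u\ell$ by (4.5), and we are done. Assume that all these $g_\nu$ exceed $L$.

Let $\kappa(g)=\#\{j:\sigma_j>\sigma e^g\}$, which is at most $K$ for $g\ge0$. In the sweeps under consideration, an index $i$ of level $g\ge L$ satisfies
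$$
\kappa(g+L)<i\le\kappa(g-L)+\frac{2(K+1)}t. \tag{4.7}
$$
The left inequality follows from $\sigma_i\le\sqrt n\,d_i$. For the right one, let $s\ge t/2$ be the original number of the sweep. Apply Corollary 4.5 at rank $j=\kappa(g-L)$ with $p=\lfloor(j+1)/s\rfloor\le j$. If $j+p<r$, it gives
$$
d_{j+p+1}\le e_{j+p}(s)<e^L\sigma_{j+1}\le\sigma e^g=d_i.
$$
Hence $i\le j+p$, which also holds trivially if $j+p\ge r$. This proves (4.7). In particular, $b_\nu\le2K$ for $\nu\ge1$, and so $G_1\le2K$.

*Step 3: old and new levels.* Pivoting may send the chain back to levels that it has already visited, so we treat those levels separately. Put $\mu_\nu=\min(g_1,\dots,g_\nu)$. For $\nu\ge2$, split $\{a_\nu,\dots,b_\nu\}$ into an initial segment $I'$, consisting of the indices of level at least $\mu_{\nu-1}-2L$, and the remainder $I''$. Let $\Delta'_\nu$ be the drop in level across $I'$, taken as zero if $I'$ is empty. Let $m_\nu=|I''|$.

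When both parts are nonempty, block inversion gives
$$
(R^{-1})_{a_\nu b_\nu}=-\sum_{i\in I',\,j\in I''}(R^{-1})_{a_\nu i}\,r_{ij}\,(R^{-1})_{jb_\nu}.
$$
Since $|r_{ij}|\le d_i$, Proposition 4.6 gives, whether or not a part is empty,
$$
G_\nu\le2\ell+2\sqrt{K\Delta'_\nu}+\sqrt{2m_\nu\Delta_\nu}. \tag{4.8}
$$

The levels in $I'$ are at most $g_{\nu-1}+L$ and at least $\max(g_\nu,\mu_{\nu-1})-2L$. Thus
$$
\Delta'_\nu\le(g_{\nu-1}-\mu_{\nu-1})-(g_\nu-\mu_\nu)+3L.
$$
This also holds when $I'$ is empty, because then $g_\nu=\mu_\nu$.

If $I''$ is nonempty, then $g_\nu=\mu_\nu$, and (4.7) gives
$$
m_\nu\le\kappa(\mu_\nu-L)-\kappa(\mu_{\nu-1}-L)+2(K+1)/t.
$$
This is trivial when $I''$ is empty. Both estimates telescope:
$$
\sum_{\nu\ge2}\Delta'_\nu\le3uL,\qquad \sum_{\nu\ge2}m_\nu\le3K.
$$

*Step 4: summation.* For $\nu\ge2$, completing the square gives
$$
(2\nu-1)\sqrt{2m_\nu\Delta_\nu}-(\nu-1)^2\Delta_\nu\le\frac{(2\nu-1)^2}{2(\nu-1)^2}\,m_\nu\le\frac92m_\nu.
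$$
Insert (4.8) into (4.6), and apply Cauchy–Schwarz to $\sum\sqrt{\Delta'_\nu}$. We obtain
$$
g_u\le\frac{16K}{u^2}+7\sqrt{KL}+Cu\ell.
$$
Since $t/3\le u\le\sqrt K$, the theorem follows. ∎

### 4.4. Quaternion tensors

**Corollary 4.8.** Theorem 4.4, Corollary 4.5 and Theorem 4.7 hold for the tensor decomposition of Section 3.2. Here $n\ge\max(I_1,I_2,8)$, and $\tau_K$ is the best TQt-rank-$K$ error.

*Proof.* Both $e_K(t)^2$ and $\tau_K^2$ are sums over the transformed slices. Square the matrix bounds and add them. ∎

## 5. Extremal Examples

The examples have the form $A^H=\Sigma Z_0$, with $\Sigma$ positive diagonal and $Z_0$ unitary. A unitary left factor does not affect pivoting. By induction, the sweeps are therefore the QRCP factorizations
$$
\Sigma Z_{s-1}\Pi_s=Z_sR_s. \tag{5.1}
$$
On a direct sum, each sweep interleaves the sweeps of the summands, because columns from different summands are orthogonal.

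### 5.1. Small singular values that stay hidden

Kahan's matrix [9] hides one small singular value from one sweep. The next proposition hides up to $T$ of them from $T$ sweeps.

**Proposition 5.1.** There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $T\ge1/c_0$ and $1\le P\le T$ be integers, let $g\ge1$, and put $k=\lceil11gT^2/c_0\rceil$. Then some complex matrix of order $k+P$ satisfies both conditions below.

- It has $k$ singular values at least $1$, and $P$ singular values equal to $e^{-g}$.
- Every diagonal entry of $R_t$ is at least $1/\sqrt2$ for $1\le t\le T$.

The matrix is real if $P=1$.

See Appendix C for the proof.

**Theorem 5.2.** For all $K,t\ge1$ and $p\ge0$, there is a complex matrix of order at most $K+4p+1$, real if $p=0$, such that
$$
e_{K+p}(t)\ge\frac14\exp\left(\frac{cK}{t(t+p)}\right)\tau_K>0.
$$

*Proof.* Put
$$
P=\min(t,2p+1),\quad J=\Big\lceil\frac{2p+1}P\Big\rceil,\quad T=\Big\lceil\frac t{c_0}\Big\rceil,\quad g=\frac{c_0K}{12JT^2}.
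$$
Then $2p+1\le JP\le4p+1$ and $J\le1+2p/t$. Hence $g\ge cK/(t(t+p))$.

If $g<1$, the identity of order $K+2p+1$ has error ratio at least $1/\sqrt2>e^g/4$.

If $g\ge1$, then $Jk\le K$ in Proposition 5.1. Take the direct sum of $J$ copies of that matrix and an identity of order $K-Jk$. It satisfies
$$
\tau_K^2=JPe^{-2g},\qquad e_{K+p}(t)^2\ge\frac{JP-p}2\ge\frac{JP}4.\qquad∎
$$

This completes the proof of (1.1). Right multiplication by the quaternion unit $j$ makes these examples pure quaternion matrices without changing any $R_s$ with $s\ge1$.

*Remark.* Two consequences of (1.1) are worth stating.

- For fixed $t$, $p=0$ and $n$ polynomial in $K$, we have $cK/t^2\le\log\rho\le CK/t^2$ for all large $K$. The constants do not depend on $t$.
- If $p\ge\min(t,\sqrt K)$ or $t\le K^{1/4}$, then $\log\rho\le C\ell^3\big(1+K/(t(t+p))\big)$. This matches the lower bound up to logarithmic factors.

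### 5.2. Slowly separating clusters

**Theorem 5.3.** For every $t\ge2$ there is a real matrix $B$ of order $O(\sqrt t)$ with the following properties.

(i) Every direct sum of copies of $B$ satisfies $E_t\ge cr/t$.

(ii) If $0<\varepsilon\le1/(2000\sqrt t)$, then some such sum, of order $O(1/\varepsilon)$, has a rank $K$ for which
$$
e_{\lceil(1+\varepsilon)K\rceil}(t)^2>(1+\varepsilon)\tau_K^2.
$$

*Proof.* Put $\eta=1/t$ and $m=\lfloor\sqrt{t/2}\rfloor$, so that $\eta m^2\le1/2$ and $m\ge\sqrt t/3$. Let $\Sigma=\operatorname{diag}(1,e^{-\eta})$. Let $Z_s$ be the rotation whose first column is a positive multiple of $(1,z_s)^T$, where $z_s=e^{-s\eta}/2$. Then
$$
\Sigma Z_{s-1}=Z_s\begin{pmatrix}a&b\\0&d\end{pmatrix},\qquad a^2=\frac{1+z_s^2}{1+z_{s-1}^2},\quad d=\frac{e^{-\eta}}a,\quad |b|=\frac{z_{s-1}(1-e^{-2\eta})}{\sqrt{(1+z_{s-1}^2)(1+z_s^2)}}.
$$
For $s\le t$ we have $1/(2e)\le z_s\le1/2$. Hence
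$$
\eta/16\le-\log a^2\le2\eta/5,\qquad |b|\ge c\eta,\qquad |b|/d\le\sinh\eta\le1.2\eta.
$$

Take the $m$th symmetric power of this factorization, in the orthonormal basis $\binom mj^{1/2}X^{m-j}Y^j$, $0\le j\le m$. Symmetric powers preserve products, orthogonality and triangularity. The triangular factor has entries
$$
r_{jj}=a^{m-j}d^j,\qquad \frac{|r_{j-l,j}|^2}{r_{jj}^2}=\binom jl\binom{m-j+l}l\Big(\frac bd\Big)^{2l}.
$$
Column $j$ therefore has squared norm at most $r_{jj}^2\exp(m^2b^2/d^2)$. This is less than $r_{j-1,j-1}^2$, because
$$
m^2b^2/d^2\le0.72\eta<1.2\eta\le2\log(a/d).
$$
Thus pivoting makes no interchange. By (5.1), these matrices are the first $t$ iterates for $B^H=\operatorname{Sym}^m(\Sigma Z_0)$.

(i) The superdiagonal alone gives
$$
E_t\ge\sum_{i=0}^{m-1}\log\Big(1+\frac{b^2}{a^2}(i+1)(m-i)\Big)\ge c\eta^2m^3\ge c'\,\frac{m+1}t.
$$
The defect is additive over direct sums.

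(ii) Here $\lambda_j=e^{-2\eta j}\in[1/e,1]$ and $x_j=\lambda_ja^{2(m-2j)}\le1$. For the $v=\lfloor m/4\rfloor+1$ indices $j\ge3m/4$, this gives $x_j\ge e^{\eta m/32}\lambda_j$.

Take $J$ copies, where $J$ is the least integer for which $K=J(m+1-v)\ge1/\varepsilon$. The order is $O(1/\varepsilon)$. Also $\tau_K^2\ge Jv/e\ge K/9$ and $p=\lceil\varepsilon K\rceil\le2\varepsilon K$. Since the diagonal of $R_t$ is sorted,
$$
e_{K+p}(t)^2\ge e^{\eta m/32}\tau_K^2-p\ge\Big(1+\frac1{96\sqrt t}-18\varepsilon\Big)\tau_K^2>(1+\varepsilon)\tau_K^2.\qquad∎
$$

## 6. Conclusion

Repeated column-pivoted QR converges uniformly on all real, complex and quaternion matrices. With a fixed fraction of extra rank, polylogarithmically many sweeps give nearly the accuracy of the truncated SVD at every rank. Without extra rank, any fixed number $t$ of sweeps has worst-case loss $\exp(\Theta(K/t^2))$.

The bounds in (1.1) do not match throughout the remaining range, where $t>K^{1/4}$ and $p<\min(t,\sqrt K)$. In particular, the number of sweeps needed for a constant-factor approximation with $p=0$ lies between $c\sqrt K$ and $C(K\log n+\log^2n)$. Its exact order remains open.

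## Appendix A. Proof of Proposition 4.3

Scale so that $y=1$, and put $f=F(1)$. If $f<1$, then all $\lambda_i$ and $h_i^{(s)}$ are below $1$, and the integral vanishes. Assume $f\ge1$.

Set $\theta=1/\ell$ and $q=1-\theta$, and define
$$
\varphi(z)=\begin{cases}z^q/q,&z\le1,\\ 1/q+\log z,&z\ge1,\end{cases}\qquad
\Gamma_s=\frac1f\Big(\sum_i\varphi(h_i^{(s)})-\sum_i\varphi(\lambda_i)\Big).
$$
The function $\varphi$ is concave. Since $\omega(z)=z\varphi'(z)=\min(z^q,1)$ is nondecreasing, $\varphi\circ\exp$ is convex.

We have $\varphi(z)=\int_0^\infty\min(z,w)(-\varphi''(w))\,dw$. Together with $F_s\ge F$ and (4.3), this gives
$$
\Gamma_s\ge\frac1f\int_1^\infty\frac{F_s(w)-F(w)}{w^2}\,dw\ge\psi\big(F_s(1)/f\big). \tag{A.1}
$$
It therefore suffices to prove $\Gamma_{t-1}\le80\ell/t$.

In a sweep $s\ge2$, put
$$
\omega_i=\omega(x_i),\qquad \Omega=\sum_i\omega_i,\qquad u_i=\frac{\varphi(h_i)-\varphi(x_i)}{\omega_i}.
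$$
By (W), $f\Gamma_s\le\sum\omega_iu_i$. In particular, $\Gamma_2\le n\log n\le n^2$, by (2.3) and $\omega\le1$. Hölder's inequality, (A.1) and (2.1) give
$$
\Omega\le n^\theta F_s(1)^q\le eF_s(1)\le6f(1+\Gamma_s). \tag{A.2}
$$

For $z\ge1$ we have $\omega(xz)\le z^q\omega(x)$. Hence $u_i\le((h_i/x_i)^q-1)/q$. Let
$$
J(u)=(1+qu)^{1/q}-1-u,
$$
which is convex and increasing on $[0,\infty)$. By (4.1) and Jensen's inequality,
$$
f(\Gamma_{s-1}-\Gamma_s)\ge\sum_i\omega_i\Big(\frac{h_i}{x_i}-1-u_i\Big)\ge\sum_i\omega_iJ(u_i)\ge\Omega\,J\Big(\frac{f\Gamma_s}\Omega\Big).
$$
The last expression is nonincreasing in $\Omega$. Moreover, $J''(u)\ge\theta/(1+u)$, so $J(u)\ge\theta u^2/3$ on $[0,1/6]$. Using (A.2), we obtain
$$
\Gamma_{s-1}\ge(1+a)\Gamma_s,\qquad a=\frac{\theta\,\Gamma_s}{18(1+\Gamma_s)}\le\frac1{18}.
$$

We may assume $\Gamma_{t-1}>0$. For the decreasing function $H(z)=1/z-\log z$ and $3\le s\le t-1$,
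$$
H(\Gamma_s)-H(\Gamma_{s-1})\ge\frac a{1+a}\Big(1+\frac1{\Gamma_s}\Big)\ge\frac\theta{19}.
$$
Since $H(\Gamma_2)\ge-2\ell$ and $t\ge80\ell^2\ge320$,
$$
\frac2{\Gamma_{t-1}}\ge H(\Gamma_{t-1})\ge\frac{t-3}{19\ell}-2\ell\ge\frac t{40\ell}.\qquad∎
$$

## Appendix B. Proof of Proposition 4.6

Let $y$ be row $i$ of $R^{-1}$. Then $y_id_i=1$ and
$$
y_ld_l=-\sum_{m=i}^{l-1}y_mr_{ml}\qquad(l>i).
$$
Since $|r_{ml}|\le d_m$, induction gives the bound $2^{j-i}$.

Fix $\beta>0$, and put $c_m=\sum_{m'\ge m}|r_{m'l}|^2\le x_m$. Then
$$
\sum_{m<l}\frac{|r_{ml}|^2}{x_m^{1+\beta}}\le\sum_{m<l}\frac{c_m-c_{m+1}}{c_m^{1+\beta}}\le\int_{x_l}^\infty\frac{dz}{z^{1+\beta}}=\frac1{\beta x_l^\beta}.
$$
By Cauchy–Schwarz, the numbers $Y_l=|y_l|^2x_l^{1+\beta}$ satisfy $Y_l\le\beta^{-1}\sum_{m=i}^{l-1}Y_m$. Since $Y_i=x_i^\beta$, it follows that $Y_j\le(1+1/\beta)^{j-i}x_i^\beta$. Therefore
$$
|y_j|d_j\le\exp\Big(\frac{j-i}{2\beta}+\beta\log\frac{d_i}{d_j}\Big).
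$$
Take the infimum over $\beta$. ∎

## Appendix C. Proof of Proposition 5.1

We construct a flag of subspaces whose evolution under $\Sigma$ is explicit, and then show that pivoting follows it. The construction is guided by the connection between QR iterations and the Toda lattice [15]. Below, $C$ does not depend on $c_0$, and $c_0$ is chosen sufficiently small.

*Step 1: the flag.* Put $\gamma=c_0/T$ and $\delta=\gamma/T$. Then
$$
\gamma^2=c_0\delta,\qquad \gamma P\le c_0,\qquad \gamma k\ge11gT,\qquad \delta k\le12g.
$$
Let $\sigma_m=e^{\delta(k-m)}$ for integers $m\le k$, and let $\sigma_*=e^{-g}$. Set
$$
\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)\oplus\sigma_*I_P.
$$
For a primitive $P$th root of unity $\omega$ and $0\le s\le T$, define
$$
\alpha_m^{(s)}=(\sigma_*/\sigma_m)^s\,\gamma^2e^{\gamma m}\big(e^{-gl}\omega^{lm}\big)_{l=1}^P\in\mathbb C^P\qquad(m\le k).
$$
These vectors grow in $m$ at the rate $\gamma_s=\gamma+s\delta\in[\gamma,2\gamma]$. We suppress $s$ and use a prime for $s+1$.

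Let $f_1,\dots,f_k$ be the standard basis of the first summand of $\mathbb C^k\oplus\mathbb C^P$. Then
$$
\Sigma(f_m+\alpha_m)=\sigma_m(f_m+\alpha'_m). \tag{C.1}
$$
Define
$$
S_i=I+\sum_{m=1}^i\alpha_m\alpha_m^H,\qquad w_i=S_{i-1}^{-1}\alpha_i,\qquad \xi_i=1+\alpha_i^Hw_i=\frac{\det S_i}{\det S_{i-1}}.
$$
For $v\in\mathbb C^P$, the vector $z_i(v)=v-\sum_{m=1}^i(\alpha_m^Hv)f_m$ is orthogonal to $f_m+\alpha_m$ for $1\le m\le i$. Its squared norm is $v^HS_iv$. Gram–Schmidt applied to the vectors $f_i+\alpha_i$ therefore gives
$$
q_i=\xi_i^{-1/2}\big(f_i+z_{i-1}(w_i)\big).
$$
Complete $q_1^{(0)},\dots,q_k^{(0)}$ to a unitary matrix $Z_0$, real when $P=1$, and take $A^H=\Sigma Z_0$.

*Step 2: estimates on $S_i$.* Put $B_i=\sum_{m=-\infty}^i\alpha_m\alpha_m^H$. Then $S_i=I+B_i-B_0$, and $B_i$ is unitarily similar to $e^{2\gamma_si}B_0$.

The vectors $(\omega^{lm})_l$ are orthogonal over any period of $m$. Hence $B_0=b^2DXD$, where $0<b\le\gamma^2$, $D=\operatorname{diag}(e^{-gl})$, and $X$ is Hermitian with eigenvalues
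$$
\frac{Pe^{-2\gamma_sj}}{1-e^{-2\gamma_sP}}\in\Big[\frac1{8\gamma},\frac1\gamma\Big]\qquad(0\le j<P).
$$
Thus $\operatorname{tr}B_0\le\gamma^3$. Also, the logarithms of the eigenvalues $\beta_l$ of $B_0$ lie within an absolute constant of an arithmetic progression with step $2g\ge2$.

Let $\Lambda(z)=\sum_l\log(1+e^z\beta_l)$. Summing geometric tails gives
$$
0\le\Lambda'\le P,\qquad 0\le\Lambda''\le C,\qquad \Lambda'(z)-\Lambda'(z-26g)\le C.
$$
For $e^{-26g}\le\chi\le1$, put $\tilde S_i=I+\chi(S_i-I)$. Since $\operatorname{tr}B_0\le\gamma^3$,
$$
\big|\log\det\tilde S_i-\Lambda(2\gamma_si+\log\chi)\big|\le2\gamma^3.
$$
Taking first and second differences in $i$ yields
$$
0\le\xi_j-1\le C\gamma P,\qquad |\log\xi_{j+1}-\log\xi_j|\le C\gamma^2, \tag{C.2}
$$
and
$$
\alpha_j^H\big(S_{j-1}^{-1}-\chi\tilde S_{j-1}^{-1}\big)\alpha_j=\frac{\det S_j}{\det S_{j-1}}-\frac{\det\tilde S_j}{\det\tilde S_{j-1}}\le C\gamma. \tag{C.3}
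$$

We also need
$$
\sum_{m\le i}\big(e^{2\delta(i+1-m)}-1\big)\alpha_m\alpha_m^H\preceq\frac2TB_i. \tag{C.4}
$$
To see this, use $\alpha_{m-P}=e^{-\gamma_sP}\alpha_m$. Within each residue class modulo $P$, the weighted mean of $e^{2\delta(i+1-m)}$ is at most
$$
e^{2\delta P}\frac{1-e^{-2\gamma_sP}}{1-e^{-2(\gamma_s-\delta)P}}\le\frac{e^{2c_0/T}}{1-1/T}\le1+\frac2T.
$$

*Step 3: the triangular factor.* Let $s<T$. By (C.1), $\Sigma q_j=\sum_{i\le j}q_i'r_{ij}$, with $x_i=r_{ii}^2=\sigma_i^2\xi_i'/\xi_i$.

Fix $i$ and take $\chi=\sigma_*^2/\sigma_i^2\in[e^{-26g},1)$. Abbreviate $S_{i-1},S'_{i-1},\tilde S_{i-1}$ to $S,S',\tilde S$. For $j>i$, expanding $q_i'^H\Sigma q_j$ gives
$$
\begin{aligned}
-\frac{\sqrt{\xi_i'\xi_j}}{\sigma_i}\,r_{ij}&=\alpha_i^H(I-\chi S'^{-1}S)w_j\\
&=w_i^H\mathcal M(S)w_j-\chi\,\alpha_i^H(S'^{-1}-\tilde S^{-1})Sw_j,
\end{aligned} \tag{C.5}
$$
where $\mathcal M(S)=(1-\chi)\big((1-\chi)S^{-1}+\chi I\big)^{-1}$.

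The matrix $\mathcal M(S)$ is positive definite and increases with $S$. Moreover, $w_j^H\mathcal M(S_{j-1})w_j$ is the left side of (C.3). By Cauchy–Schwarz, the first term in (C.5) has modulus at most $C\gamma$.

For the second term, (C.4) gives
$$
0\preceq\tilde S-S'=\chi\sum_{m=1}^{i-1}\big(1-e^{-2\delta(i-m)}\big)\alpha_m\alpha_m^H\preceq\frac2T\tilde S.
$$
Since $\tilde S\succeq\chi S$, it follows that $0\preceq\chi(S'^{-1}-\tilde S^{-1})\preceq(4/T)S^{-1}$. The second term thus has modulus at most
$$
\frac4T\sqrt{(\xi_i-1)(\xi_j-1)}\le C\gamma.
$$
Hence $|r_{ij}|\le C\gamma\sigma_i$.

Next, $S'\preceq\tilde S$ and (C.3) give $\xi_i'\ge\xi_i-C\gamma$. Using (C.2) and $\gamma^2=c_0\delta$, we conclude for small $c_0$ that
$$
x_i\ge(1-1/T)\sigma_i^2,\qquad x_{i+1}\le e^{-\delta}x_i,\qquad |r_{ij}|^2<x_i-x_{i+1}.
$$
The last inequality telescopes to
$$
\sum_{m=i}^j|r_{mj}|^2<x_i\qquad(i<j\le k). \tag{C.6}
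$$

*Step 4: pivoting follows the flag.* Put $W=\lceil2/\gamma\rceil$. We claim that for $s\le T$, the first $k-sW$ columns of $Z_s$ in (5.1) are $q_1^{(s)},\dots,q_{k-sW}^{(s)}$.

Assume this for some $s<T$, and put $k'=k-sW$. Every later column of $Z_s$ has the form
$$
w=z_{k'}(v)+\hat w,\qquad \hat w\in\operatorname{span}(f_{k'+1},\dots,f_k),\qquad v^HS_{k'}v+\|\hat w\|^2=1. \tag{C.7}
$$
By (C.4) and $B_{k'}\preceq S_{k'}$, for $i\le k'-W$ we have
$$
\|\Sigma w\|^2\le\Big(1+\frac2T\Big)\sigma_{k'}^2<\Big(1-\frac1T\Big)e^{2\delta W}\sigma_{k'}^2\le x_i.
$$
Together with (C.6), this shows that $\Sigma q_i$ is the unique pivot at each step $i\le k'-W$. The claim follows.

*Step 5: the smallest pivot.* Let $1\le t\le T$, and now put $s=t-1$ and $k'=k-tW$. The last column $w$ of $Z_{t-1}\Pi_t$ is orthogonal to $q_1,\dots,q_{k'}$, so it has the form (C.7).

For $k'-P<m\le k'$ we have $k-m\le3T/\gamma$, and in particular $m\ge1$. Also $2\log(1/\gamma)\le4\log T\le2T$. Each entry of such an $\alpha_m$ therefore has logarithmic modulus at least
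$$
-T\big(g+\delta(k-m)\big)+2\log\gamma+\gamma m-gP\ge9gT-8T\ge g.
$$
Orthogonality over a period gives $S_{k'}\succeq e^{2g}I$, so $\|v\|\le e^{-g}$ in (C.7).

By (5.1), the last row of $R_t^{-1}$ has norm $\|\Sigma^{-1}w\|$. The last, and smallest, diagonal entry $d$ of $R_t$ thus satisfies
$$
d^{-2}=\|\Sigma^{-1}w\|^2\le1+e^{2g}\|v\|^2\le2.\qquad∎
$$
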